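# The Price of Misspecification in Gaussian Process Bandit Optimization, for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider kernelized bandits whose reward function lies within distance $\epsilon$ of a ball in a Reproducing Kernel Hilbert Space (RKHS). General regret bounds charge $\epsilon T\sqrt{\gamma_T}$ for this error, which is tight for some kernels and polynomially loose for others. We determine the correct charge for every kernel and every action set, up to factors logarithmic in the horizon and in a packing number. It is given by an experimental design problem for a robust version of the Gaussian process (GP) posterior variance. We present a one-parameter algorithm that can match the worst-case regret of any other algorithm at all values of $\epsilon$ simultaneously. We deduce that not knowing $\epsilon$ costs a factor $\tilde\Theta(T^{1/8})$ in the worst case over kernels. The characterization holds for any error norm, and it yields the minimax regret of the squared exponential kernel under $L^p$ misspecification. Finally, we show that with stochastic contexts the minimax regret is determined by the number of approximate spikes that the RKHS ball contains.

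## 1 Introduction

Kernelized bandit algorithms assume that the reward function has small norm in a chosen RKHS [23]. In applications this holds at best approximately. Bogunovic and Krause [1] introduced a model in which the reward is only $\epsilon$-close to such a function in the max norm. They asked how this error affects the regret, and which algorithms degrade optimally as it grows. Their algorithm does not know $\epsilon$ and pays $\tilde O(\epsilon T\sqrt{\gamma_T})$ for it, where $\gamma_T$ is the maximum information gain. Their lower bound is $\Omega(\epsilon T)$.

Neither expression is the answer in general. The factor $\sqrt{\gamma_T}$ is needed for some feature maps [17], but it can be removed for Matérn kernels [21]. Moreover, an algorithm that does not know $\epsilon$ has a whole regret curve, indexed by $\epsilon$, and lowering one part of the curve may raise another. A full answer must say which curves are attainable for a given kernel.

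In this paper we give that answer. Up to logarithmic factors, the optimal curves form a one-parameter family. The parameter is the regret that the learner accepts when the model is correct.

**Related work on GP bandits.** Lower bounds for the realizable problem are given in [22, 20]. Camilleri et al. [2] obtain the same misspecification term as [1] using experimental design and robust mean estimation. Maran and Szepesvári [21] prove the bound $\tilde O(\sqrt{\gamma_TT}+\epsilon T)$ for known $\epsilon$, under eigendecay assumptions on subdomains. They leave open which structural assumptions are really needed. Our results give necessary and sufficient conditions. Adaptation to unknown smoothness, a different problem, is known to be costly [13, 19].

**Related work on misspecified linear bandits.** Building on [6], Lattimore et al. [17] show that the error can be amplified by the square root of the dimension. They characterize noiseless *estimation* for each feature matrix, and note that they lack a corresponding lower bound for maximization. The worst-case amplification is attainable without knowing $\epsilon$, even with contexts [7]. On the other hand, linear and unstructured rates cannot be attained together ([11], [16, Theorem 24.4]), and the regret frontier of unstructured bandits is known [15]. Our $T^{1/8}$ lower bound combines this mechanism with nearly orthogonal features. The matching upper bound, valid for all kernels, rests on our characterization.

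**Related work on complexity measures and techniques.** For a single convex class, the decision-estimation coefficient determines the minimax regret up to factors involving the logarithm of the number of decisions [3, 8, 9]. This gives an abstract characterization for *known* $\epsilon$ and a fixed action set, and our complexity measure is a budgeted relative of the constrained coefficient of [8]. Those results do not describe what is attainable at all $\epsilon$ at once. With contexts, the decisions are policies, and the logarithm of their number can be polynomial in $T$.

Our algorithms use several known ideas: gap-weighted designs [18, 24], self-correcting gap estimates [12], robust averaging of weighted samples [2], and the duality between linear estimators and moduli of continuity [5]. Our contextual complexity measure is a two-scale version of the star number [10, 14].

**Contributions.**

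- We define a quantity $\Gamma_T(\rho,\epsilon)$ for every kernel, action set and error norm. Any algorithm with realizable regret at most $\rho/2$ has regret $\Omega(\Gamma_T(\rho,\epsilon))$ at error $\epsilon$ (Theorem 1). One algorithm attains $\tilde O(\rho+\Gamma_T(\rho,\epsilon))$ for all $\epsilon$ at once (Theorem 2).
- We show that the worst-case cost of not knowing $\epsilon$ is a factor $\tilde\Theta(T^{1/8})$ (Theorem 3).
- We find the optimal regret of the squared exponential kernel under $L^p$ error, for known and unknown $\epsilon$ (Theorem 4).
- With i.i.d. action sets, we give a geometric formula for the minimax regret of every kernel (Theorem 5).

## 2 Problem statement

Let $\mathcal D\subset\mathbb R^d$ be compact, and let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$. Write $\phi(x)=k(x,\cdot)$, and let $\mathcal F$ be the unit ball of the RKHS $\mathcal H_k$. The horizon $T\ge2$ is known. In round $t$, a possibly randomized learner selects $x_t\in\mathcal D$ and observes

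$$y_t=f^*(x_t)+\eta_t,\qquad f^*=f+m,\quad f\in\mathcal F,\quad m\in\mathcal M_\epsilon .$$

The noise is i.i.d. standard Gaussian. Our upper bounds also hold for independent 1-sub-Gaussian noise. For $\epsilon\in[0,1]$, the error set is

$$\mathcal M_\epsilon=\{m:\mathcal D\to[-1,1]\text{ Borel}:\ \|m\|\le\epsilon\},$$

where $\|\cdot\|$ is a fixed seminorm. The max norm gives the model of [1], with the norm bound and the noise level set to one.

Let $\operatorname{gap}_f(x)=\max f-f(x)$ and $R_T=\sum_{t\le T}\operatorname{gap}_f(x_t)$. The *regret curve* of an algorithm $\mathcal A$, and the minimax regret for known $\epsilon$, are

$$\mathcal R_{\mathcal A}(\epsilon)=\sup_{f\in\mathcal F,\ m\in\mathcal M_\epsilon}\mathbb E R_T,\qquad V_T(\epsilon)=\inf_{\mathcal A}\mathcal R_{\mathcal A}(\epsilon).$$

One can instead use $R_T^*=\sum_t(\sup f^*-f^*(x_t))$, with curve $\mathcal R^*_{\mathcal A}$. In the max norm, $|R_T-R_T^*|\le2\epsilon T$. If $|\mathcal D|\ge2T$, then also $\mathcal R^*_{\mathcal A}(\epsilon)\ge\epsilon T/2$. Indeed, under $f^*=0$ some point is queried with probability at most $1/2$, and we can raise its reward to $\epsilon$, as in [1]. On such domains $\mathcal R^*_{\mathcal A}(\epsilon)$ is therefore within constant factors of $\mathcal R_{\mathcal A}(\epsilon)+\epsilon T$, so our max-norm results cover both definitions.

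Let $N$ be the largest size of a $1/T$-separated subset of $\mathcal D$ in the distance $\|\phi(x)-\phi(x')\|_k$. Fix such a set $X$ of size $N$. Every point of $\mathcal D$ is within $1/T$ of $X$. Put

$$\Lambda=\sqrt{\ln(2T)\ln(2NT)} .$$

For a fixed Hölder continuous kernel and domain, $\Lambda=O(\ln T)$. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise. We write $\pi[g]=\int g\,d\pi$.

## 3 Optimal algorithms for misspecified kernelized bandits

We first define the complexity measure. We then state matching lower and upper bounds and derive their consequences. Proofs are in the supplementary material.

### 3.1 Gaussian process uncertainty under misspecification

For a probability measure $\pi$ on $\mathcal D$, define the *robust posterior variance*

$$\sigma^2_{\pi,\epsilon}(x)=\min_{w\in L^2(\pi)}\Big\{\big\|\phi(x)-\pi[(1+w)\phi]\big\|_k^2+\frac{\pi[w^2]}{T}+\sup_{m\in\mathcal M_\epsilon}\pi[wm]^2\Big\}.\tag{1}$$

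The objective is continuous and strongly convex, so the minimum is attained. Without the last term, (1) is the GP posterior variance of $f(x)-\pi[f]$ after $T$ observations allocated according to $\pi$. In the max norm the last term is $\epsilon^2\pi[|w|]^2$, an $\ell_1$ penalty on the regression weights.

We call $\pi$ a *$(\rho,\Delta,\epsilon)$-design for $f$* if

$$\pi[\operatorname{gap}_f]\le\rho/T\qquad\text{and}\qquad\sigma_{\pi,\epsilon}(x)\le\operatorname{gap}_f(x)+\Delta\quad\text{for all }x\in\mathcal D.\tag{2}$$

The first condition says that playing $\pi$ costs at most $\rho$ if $f$ is the truth. The second says that each action is then known to within its gap plus $\Delta$. The complexity measure is

$$\Gamma_T(\rho,\epsilon)=T\cdot\inf\{\Delta\ge0:\ \text{every }f\in\mathcal F\text{ has a }(\rho,\Delta,\epsilon)\text{-design}\}.\tag{3}$$

It is nonincreasing in $\rho$ and nondecreasing in $\epsilon$. A point mass at a maximizer of $f$, with $w=0$, shows that $\Gamma_T\le2T$. For finite $\mathcal D$, finding a design is a convex feasibility problem in $\pi$ and the products $\pi(z)w(z)$.

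### 3.2 A lower bound for every algorithm

**Theorem 1.** *For every kernel, action set and error seminorm, every algorithm with $\mathcal R_{\mathcal A}(0)\le\rho/2$ satisfies*

$$\mathcal R_{\mathcal A}(\epsilon)\ge\Gamma_T(\rho,\epsilon)/34\qquad\text{for all }\epsilon\in[0,1].$$

The proof shows that the algorithm's own sampling distribution, on a correctly specified instance, is a design.

### 3.3 Unknown misspecification error: Phased Robust Design

Our algorithm keeps an estimate $f_e$ in episode $e$. It computes designs for a shrunken copy $s_ef_e$, which makes early episodes explore more. For each target accuracy it uses a nearly most robust design within its budget. It never eliminates an action, so mistakes caused by misspecification can be corrected later.

**Algorithm 1 (Phased Robust Design).** *Input:* $k$, $\mathcal D$, $T$, the seminorm, and a budget $\rho\ge1$.

Set $J=\lceil\log_2T\rceil+2$, $\Delta_j=2^j\rho/T$ and $f_1=0$. Let $L$ be the least odd integer with $L\ge8\ln(NT^2)$. For $e=1,2,\dots$, until $T$ evaluations have been made:

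1. Set $n_e=4^e$ and $s_e=\sqrt{n_e/T}/400$.
2. For each level $j=1,\dots,J$:
   - Consider the values $\epsilon'\in[0,1]$ for which $s_ef_e$ has a $(\rho,\Delta_j,\epsilon')$-design. If there are none, skip the level. Otherwise choose such a value $\epsilon_j$ that is at least half their supremum, and a corresponding design $\pi_j$.
   - Play $L$ blocks of $n_e$ independent draws from $\pi_j$.
   - For each $x\in X$, take the minimizer $w$ that defines $\sigma_{\pi_j,\epsilon_j}(x)$. Let $\hat d_j(x)$ be the median of the $L$ block averages of $w(x_t)y_t$.
3. Find the least $j_0\in\{1,\dots,J+1\}$ for which some $g\in\mathcal F$ satisfies
$$\big|g(x)-\pi_j[g]-\hat d_j(x)\big|\le\tfrac1{32}\big(\operatorname{gap}_{f_e}(x)+\Delta_j/s_e\big)\tag{4}$$
for all $x\in X$ and all played levels $j\ge j_0$. Set $f_{e+1}=g$.

To make step 3 measurable, one may search a fixed countable dense subset of $\mathcal F$. The proof leaves slack in (4) for this.

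**Theorem 2.** *For every kernel, action set, error seminorm and $\rho\ge1$, the regret curve $\mathcal R_\rho$ of Algorithm 1 satisfies*

$$\mathcal R_\rho(\epsilon)\le C\Lambda\big(\rho+\Gamma_T(\rho,\epsilon)+\Lambda\big)\qquad\text{for all }\epsilon\in[0,1].$$

Taking $\rho=1+2\mathcal R_{\mathcal A}(0)$ in Theorems 1 and 2 gives our main conclusion.

**Corollary 1.** *For every algorithm $\mathcal A$ there is a budget $\rho$ such that*

$$\mathcal R_\rho(\epsilon)\le C\Lambda\big(\mathcal R_{\mathcal A}(\epsilon)+\Lambda\big)\qquad\text{for all }\epsilon\in[0,1]\text{ simultaneously}.$$

*Moreover, $1+V_T(\epsilon)=\tilde\Theta\big(\inf_{\rho\ge1}\{\rho+\Gamma_T(\rho,\epsilon)\}\big)$.*

### 3.4 The cost of not knowing the error

In this subsection the error is measured in the max norm. We first show that guarantees which are affine in $\epsilon$ never require knowing it.

**Proposition 1.** *Let $r\ge1$.*

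1. *If $V_T(\epsilon_0)<r$ for some $\epsilon_0>0$, then $\mathcal R_{4r}(\epsilon)=\tilde O(r+r\epsilon/\epsilon_0)$ for all $\epsilon$.*
2. *If $V_T(0)<r$, then $\mathcal R_{8r}(\epsilon)=\tilde O(r+\epsilon r\sqrt T)$ for all $\epsilon$.*

Part 2 replaces the amplification factor $\sqrt{\gamma_T}$ of [1, 2] by the realizable minimax regret divided by $\sqrt T$.

The minimax curve need not be affine, however. To compare with it, define

$$\operatorname{Price}_T(k,\mathcal D)=\inf_{\mathcal A}\ \sup_{\epsilon\in[0,1]}\ \frac{\mathcal R_{\mathcal A}(\epsilon)}{1+V_T(\epsilon)+\epsilon T}.$$

**Theorem 3.** *For every kernel and action set,*

$$\operatorname{Price}_T(k,\mathcal D)\le C\Lambda\,(T^{1/8}+\Lambda).$$

*For every sufficiently large $T$, there is a linear kernel on at most $T$ actions with*

$$\operatorname{Price}_T(k,\mathcal D)\ge c\,T^{1/8}/\sqrt{\ln T}.$$

### 3.5 Average-case misspecification

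The max norm is large as soon as the model fails anywhere, for example at a discontinuity. An $L^p$ norm tolerates failures on small sets. It also makes concentrated sampling unreliable, because the error can be large on the small region being sampled. The following result quantifies this effect.

**Theorem 4.** *Let $\mathcal D=[0,1]^d$ and $k(x,x')=\exp(-\|x-x'\|_2^2/2l^2)$. Measure the error in Lebesgue $L^p$, with $1\le p<\infty$. For $\sqrt T\le\rho\le T$, put*

$$\Psi(\rho,\epsilon)=\sqrt T+\epsilon T+T\big(\epsilon^p/\rho^d\big)^{1/(2d+p)} .$$

*Every algorithm with $\mathcal R_{\mathcal A}(0)\le\rho/2$ has $\mathcal R_{\mathcal A}(\epsilon)\ge c\Psi(\rho,\epsilon)$. Algorithm 1, with a suitable budget $\tilde O(\rho)$, has regret $\tilde O(\rho+\Psi(\rho,\epsilon))$ for all $\epsilon$. In particular,*

$$V_T(\epsilon)=\tilde\Theta\Big(\sqrt T+T^{\frac{2d+p}{3d+p}}\epsilon^{\frac p{3d+p}}+\epsilon T\Big).$$

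*The constants and logarithmic powers depend on $d$, $l$ and $p$.*

For example, let $d=p=2$ and $\epsilon=T^{-1/2}$. The minimax regret is $\tilde\Theta(T^{5/8})$. An algorithm that keeps $\tilde O(\sqrt T)$ regret on correct models must suffer $T^{2/3}$, up to logarithms.

## 4 The contextual misspecified kernelized bandit setting

As in [1], the learner now receives i.i.d. nonempty compact sets $\mathcal D_t\subseteq\mathcal D$ and plays $x_t\in\mathcal D_t$. The regret is $\sum_t(\max_{\mathcal D_t}f-f(x_t))$. The error is measured in the max norm. The context distribution is unknown and is included in the worst case.

Distinct points $x_1,\dots,x_n\in\mathcal D$ form an *$(\epsilon,h)$-spike family* if there are $g_1,\dots,g_n\in\mathcal F$ with

$$g_i(x_i)=h,\qquad\sum_{j\ne i}\big(|g_i(x_j)|-\epsilon\big)_+^2\le h^2\qquad\text{for all }i.\tag{5}$$

Thus each $g_i$ has height $h$ at its own point and can be nearly cancelled at the others by an error of size $\epsilon$. Let $S(\epsilon,h)$ be the supremum of the sizes of such families. Scaling the $g_i$ down shows that $S$ is nonincreasing in $h$. Define

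$$h_T(\epsilon)=\inf\big\{h\ge4\epsilon+6/\sqrt T:\ S(\epsilon,h)\le Th^2\big\}.$$

**Theorem 5.** *For every kernel and domain, the following hold.*

1. *For each $\epsilon$ there is a finite $\mathcal D'\subseteq\mathcal D$ such that, when $\mathcal D_t=\mathcal D'$ for all $t$, every algorithm has $\mathcal R_{\mathcal A}(\epsilon)+\epsilon T+\sqrt T\ge c\,Th_T(\epsilon)$.*
2. *For each $\epsilon_0\in[0,1]$ there is an algorithm whose expected regret, for every context distribution and every $\epsilon$, is at most $C\Lambda^3\,Th_T(\epsilon_0)\max\{1,\epsilon/\epsilon_0\}$. Here $0/0=1$.*

Up to the additive terms $\epsilon T+\sqrt T$, the contextual minimax regret is therefore $\tilde\Theta(Th_T(\epsilon))$. In particular, stochastic contexts are no harder than the worst fixed subset of actions.

The theorem also answers the question of [21] for guarantees that hold under every restriction of the action set. Suppose $\gamma_T\ge1$ and let $\epsilon_0=\sqrt{\gamma_T/T}$. Then regret $\tilde O(\sqrt{\gamma_TT}+\epsilon T)$ is attainable if and only if $h_T(\epsilon_0)=\tilde O(\epsilon_0)$. Large spike families, as used in the lower bounds of [6, 17], are thus the only obstruction. We check the criterion for Matérn kernels in Appendix E.

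**Corollary 2.** *For a Matérn kernel of smoothness $\nu>0$ on $\mathcal D\subseteq[0,1]^d$, the contextual regret $\tilde O\big(T^{(\nu+d)/(2\nu+d)}+\epsilon T\big)$ is attainable without knowing $\epsilon$. The constants depend on the kernel and on $d$.*

## 5 Conclusion

We have determined, up to logarithmic factors, the attainable regret curves of misspecified kernelized bandits for every kernel, action set and error norm. The results show that knowing the max-norm error can be worth a factor $T^{1/8}$ and no more, and they identify the geometric cause of error amplification.

Three questions remain open. The factor $\Lambda$ depends on a packing number, so our bounds are not dimension-free. We have not given an efficient implementation for continuous domains. With contexts, we have determined the minimax regret and the attainable affine curves, but not all attainable curves.

# Supplementary Material

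## A Useful definitions and auxiliary results

The first lemma is a standard duality in the spirit of [5].

**Lemma 1.** *Let $\Phi:\mathcal H_k\to H$ be a bounded linear map into a Hilbert space. Let $M\subset H$ be nonempty, symmetric and convex, and let $a>0$ and $v\in\mathcal H_k$. Then*

$$\sup\{\langle v,g\rangle:\ g\in\mathcal F,\ m\in M,\ \|\Phi g+m\|_H\le a\}=\min_{w\in H}\Big\{\|v-\Phi^*w\|_k+a\|w\|_H+\sup_{m\in M}\langle w,m\rangle\Big\}.$$

*Proof.* The inequality "$\le$" follows from
$$\langle v,g\rangle=\langle v-\Phi^*w,g\rangle+\langle w,\Phi g+m\rangle-\langle w,m\rangle.$$

For the converse, let $\psi(u)$ be the left side with the constraint $\|\Phi g+m-u\|_H\le a$. The function $\psi$ is concave, and $0\le\psi(u)\le\|v\|_k$ when $\|u\|_H\le a$. It therefore has a supergradient $w$ at $0$. For all $g\in\mathcal F$, $m\in M$ and $\|\xi\|_H\le a$,

$$\langle v,g\rangle\le\psi(\Phi g+m+\xi)\le\psi(0)+\langle w,\Phi g+m+\xi\rangle .$$

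Move the last term to the left and take the supremum over $g,m,\xi$. ∎

Call $g\in\mathcal F$ *$(\pi,\epsilon)$-hidden* if $\pi[(g+m)^2]\le1/T$ for some $m\in\mathcal M_\epsilon$. The set of hidden functions is symmetric. Apply Lemma 1 with $H=L^2(\pi)$, $a=T^{-1/2}$ and $v=\phi(x)-\pi[\phi]$. Comparing a sum of three terms with their Euclidean norm gives

$$\sigma_{\pi,\epsilon}(x)\ \le\ \sup_{g\text{ hidden}}|g(x)-\pi[g]|\ \le\ \sqrt3\,\sigma_{\pi,\epsilon}(x).\tag{6}$$

In particular, every hidden $g$ satisfies

$$|g(x)-g(x')|\le2\sqrt3\max\{\sigma_{\pi,\epsilon}(x),\sigma_{\pi,\epsilon}(x')\}.\tag{7}$$

**Lemma 2.** *Let $\kappa\ge1$. Suppose that for each $f\in\mathcal F$ there is a $\pi$ with $\pi[\operatorname{gap}_f]\le\rho/T$ such that every $(\pi,\epsilon)$-hidden $g$ satisfies $|g-c_g|\le\kappa(\operatorname{gap}_f+\Delta)$ on $\mathcal D$, for some real number $c_g$. Then*
$$\Gamma_T(\kappa\rho,\epsilon)\le\kappa(\rho+2T\Delta).$$

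*Proof.* Apply the hypothesis to $f/\kappa$. This gives $\pi[\operatorname{gap}_f]\le\kappa\rho/T$ and $|g-c_g|\le\operatorname{gap}_f+\kappa\Delta$. Integrating, $|\pi[g]-c_g|\le\kappa(\rho/T+\Delta)$. By the triangle inequality and (6), $\sigma_{\pi,\epsilon}\le\operatorname{gap}_f+\kappa(\rho/T+2\Delta)$. ∎

## B Proofs from Sections 3.2 and 3.3

### B.1 Proof of Theorem 1

Write $r_0=\mathcal R_{\mathcal A}(0)$ and $r=\mathcal R_{\mathcal A}(\epsilon)\ge r_0$. Fix $f\in\mathcal F$. Let $P_0$ be the law of the interaction on the instance $(f/2,0)$. Let $\hat\pi$ be the empirical distribution of the actions, and set $\pi=\mathbb E_0\hat\pi$. Then $\pi[\operatorname{gap}_f]\le2r_0/T$.

Let $g$ be $(\pi,\epsilon)$-hidden, with error function $m$. The instances $((f\pm g)/2,\pm m/2)$ belong to $\mathcal F\times\mathcal M_\epsilon$. Their laws $P_\pm$ satisfy

$$\mathrm{KL}(P_0\|P_\pm)=\tfrac T8\,\pi[(g+m)^2]\le\tfrac18 .$$

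By Pinsker's inequality, each is within total variation $1/4$ of $P_0$.

Let $E_\pm$ be the event that the regret, computed for $(f\pm g)/2$, is at most $8r$. Markov's inequality gives $P_\pm(E_\pm^c)\le1/8$, so $P_0(E_\pm^c)\le3/8$. Some action sequence therefore lies in $E_+\cap E_-$. For its empirical distribution, for both signs and all $x$,

$$(f\pm g)(x)-\hat\pi[f\pm g]\le16r/T .$$

Since $\hat\pi[f]\le\max f$, it follows that $|g(x)-\hat\pi[g]|\le\operatorname{gap}_f(x)+16r/T$. Lemma 2 with $\kappa=1$ gives $\Gamma_T(2r_0,\epsilon)\le2r_0+32r\le34r$. The theorem follows because $\rho\ge2r_0$. ∎

### B.2 Proof of Theorem 2

Fix $f\in\mathcal F$ and $m\in\mathcal M_\epsilon$, and write $\Gamma=\Gamma_T(\rho,\epsilon)$. Let $j^*$ be the least level with $T\Delta_{j^*}>\Gamma$. It exists because $\Delta_J\ge4$ and $\Gamma\le2T$. With $\Delta_*=\Delta_{j^*}$, we have

$$2\rho\le T\Delta_*\le2(\rho+\Gamma).$$

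Level $J$ is played in every episode. Hence any episode that starts has $n_e\le4T$ and $s_e\le1/200$. In particular $s_ef_e\in\mathcal F$. By (3), every level $j\ge j^*$ is then played with $2\epsilon_j\ge\epsilon$, so that $m/2\in\mathcal M_{\epsilon_j}$.

**Estimation.** Fix an episode, a level $j\ge j^*$ and $x\in X$. Condition on the past, and write $\sigma=\sigma_{\pi_j,\epsilon_j}(x)$. By (2),
$$\sigma\le s_e\operatorname{gap}_{f_e}(x)+\Delta_j.$$

A block average has mean $\pi_j[wf]+\pi_j[wm]$. By (1), this is within $3\sigma$ of $f(x)-\pi_j[f]$. Since $\mathbb E[y_t^2\mid x_t]\le5$, its variance is at most $5T\sigma^2/n_e$.

By Chebyshev's inequality, each block average is within $2\sigma\sqrt{5T/n_e}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is too, except with probability $e^{-L/8}\le1/(NT^2)$. In that case, using $\sqrt{T/n_e}\ge1/2$,

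$$|f(x)-\pi_j[f]-\hat d_j(x)|\le11\sigma\sqrt{T/n_e}\le\tfrac{11}{400}\big(\operatorname{gap}_{f_e}(x)+\Delta_j/s_e\big).\tag{8}$$

At most $T$ levels are played in total. So (8) holds for all these estimates with probability at least $1-1/T$.

**Contraction.** Put $u_e=\Delta_*/s_e+8^{1-e}$. We claim that, if (8) held in all episodes before $e$, then for some real $c_e$,

$$|f_e-f-c_e|\le\tfrac14\operatorname{gap}_f+u_e\quad\text{on }\mathcal D.\tag{9}$$

Inequality (9) implies $|\max f_e-\max f-c_e|\le u_e$, and hence

$$\tfrac34\operatorname{gap}_f-2u_e\le\operatorname{gap}_{f_e}\le\tfrac54\operatorname{gap}_f+2u_e.\tag{10}$$

The claim holds for $e=1$ because $|f|\le1\le u_1$. Suppose that (9) holds for $e$ and that (8) holds in episode $e$. Since $11/400<1/32$, the function $f$ satisfies (4) strictly at all levels $j\ge j^*$. Thus $j_0\le j^*$, and both $f$ and $f_{e+1}$ satisfy (4) at level $j^*$. With $c_{e+1}=\pi_{j^*}[f_{e+1}-f]$, we get

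$$|f_{e+1}-f-c_{e+1}|\le\tfrac1{16}\big(\operatorname{gap}_{f_e}+\Delta_*/s_e\big)\quad\text{on }X.$$

Passing from $X$ to $\mathcal D$ adds at most $3/T\le\Delta_*/(16s_e)$. By (10), on all of $\mathcal D$,

$$|f_{e+1}-f-c_{e+1}|\le\tfrac5{64}\operatorname{gap}_f+\frac{u_e}8+\frac{\Delta_*}{8s_e}=\tfrac5{64}\operatorname{gap}_f+\frac{\Delta_*}{4s_e}+8^{-e}.$$

As $s_{e+1}=2s_e$, this proves (9) for $e+1$.

**Regret.** Every design played in episode $e$, including those at levels below $j^*$, satisfies
$$\pi_j[\operatorname{gap}_{f_e}]\le\rho/(Ts_e)\le u_e.$$
When (9) holds, (10) gives $\pi_j[\operatorname{gap}_f]\le4u_e$.

The episode $e(t)$ of round $t$ and the validity of (9) are both determined before $x_t$ is drawn. All gaps are at most 2. Therefore
$$\mathbb ER_T\le2+4\,\mathbb E\sum_{t\le T}u_{e(t)}.$$

Episode $e$ has at most $JL4^e$ rounds, so $t\le2JLn_{e(t)}$. It follows that

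$$\sum_{t\le T}u_{e(t)}\le400\Delta_*\sum_{t\le T}\sqrt{\frac{2JLT}{t}}+JL\sum_{e\ge1}4^e8^{1-e}\le C\sqrt{JL}\,T\Delta_*+8JL .$$

Finally, $JL\le C\Lambda^2$ and $T\Delta_*\le2(\rho+\Gamma)$. ∎

## C Proofs from Section 3.4

**Lemma 3.** *Let $0<s\le1$ and $s\epsilon'\le\epsilon$. Then*

$$\Gamma_T(2s\rho,\epsilon')\le2\rho+4\Gamma_T(\rho,\epsilon)/s .$$

*In the max norm, also $\Gamma_T(2\rho,T^{-1/2})\le2\Gamma_T(\rho,0)$.*

*Proof.* Fix $\Delta>\Gamma_T(\rho,\epsilon)/T$, a function $f\in\mathcal F$ and a maximizer $z$ of $f$. Let $\pi$ be a $(\rho,\Delta,\epsilon)$-design for $sf$. Put $\pi'=s^2\pi+(1-s^2)\delta_z$, so that $\pi'[\operatorname{gap}_f]\le s\rho/T$.

If $g$ is $(\pi',\epsilon')$-hidden, then $sg$ is $(\pi,\epsilon)$-hidden. By (6), $|g-\pi[g]|\le2(\operatorname{gap}_f+\Delta/s)$. Lemma 2 with $\kappa=2$ gives the first claim.

In the max norm, $\pi[|w|]^2\le\pi[w^2]$ implies $\sigma_{\pi,T^{-1/2}}\le\sqrt2\,\sigma_{\pi,0}$. So a $(\rho,\Delta,0)$-design for $f/2$ is a $(2\rho,2\Delta,T^{-1/2})$-design for $f$. ∎

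Regret curves are nondecreasing, so Theorem 1 gives

$$V_T(\epsilon)<r\quad\Longrightarrow\quad\Gamma_T(2r,\epsilon)\le34r.\tag{11}$$

**Proof of Proposition 1.** For part 1, combine (11) with Lemma 3, taking $s=1/\max\{1,\epsilon/\epsilon_0\}$. This gives
$$\Gamma_T(4r,\epsilon)\le140\,r\max\{1,\epsilon/\epsilon_0\}.$$
For part 2, (11) and the second claim of Lemma 3 give $\Gamma_T(4r,T^{-1/2})\le68r$. The first claim then gives
$$\Gamma_T(8r,\epsilon)\le280\,r\max\{1,\epsilon\sqrt T\}.$$
In both cases, apply Theorem 2. ∎

**Proof of Theorem 3: upper bound.** Let $r_\epsilon=1+V_T(\epsilon)$. By Theorem 2, it suffices to find one budget with

$$\rho+\Gamma_T(\rho,\epsilon)\le CT^{1/8}(r_\epsilon+\epsilon T)\quad\text{for all }\epsilon.$$

If $r_0\le T^{5/8}$, take $\rho=8r_0$. The preceding proof bounds the left side by $C(r_0+T^{1/8}\epsilon T)$.

Otherwise take $\rho=T^{3/4}$, which is at most $T^{1/8}r_\epsilon$. If $\rho\ge2r_\epsilon$, then (11) gives $\Gamma_T(\rho,\epsilon)\le34r_\epsilon$. If $\rho<2r_\epsilon$, apply Lemma 3 to (11) with $s=\rho/(4r_\epsilon)$. Together with $\Gamma_T\le2T$, this gives

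$$\Gamma_T(\rho,\epsilon)\le C\big(r_\epsilon+\min\{T,r_\epsilon^2/\rho\}\big)\le C\big(r_\epsilon+r_\epsilon\sqrt{T/\rho}\big)\le CT^{1/8}r_\epsilon .\qquad∎$$

**Proof of Theorem 3: lower bound.** We use the nearly orthogonal vectors of [4]. Choose a prime $q\in[T^{1/8}/2,T^{1/8}]$. The actions are the $K=q^6$ polynomials of degree at most 5 over $\mathbb F_q$. Represent each by the indicator of its graph in $\mathbb R^{q^2}$, divided by $\sqrt q$. The linear kernel then satisfies $k(x,x)=1$ and $0\le k(x,x')\le\epsilon_1:=5/q$ for $x\ne x'$.

We use two known bounds for $K\le T$ actions with bounded means and 1-sub-Gaussian noise. A linear bandit in dimension $n$ admits expected regret $C\sqrt{nT\ln(KT)}$ [17, Proposition 5.1]. An unstructured bandit admits $C\sqrt{KT}$ [16, Theorem 9.1]. Hence

$$V_T(0)\le CT^{5/8}\sqrt{\ln T},\qquad V_T(\epsilon_1)+\epsilon_1T\le C\sqrt{KT}+3\epsilon_1T\le CT^{7/8}.\tag{12}$$

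Let $\rho=(K-1)/8$. Fix an action $x_0$ and let $f=k(x_0,\cdot)/4$. For large $T$, all other actions have gaps in $[1/8,1/4]$. A $(\rho,\Delta,\epsilon_1)$-design $\pi$ for $f$ gives them total mass at most $(K-1)/T$. So some $x_1\ne x_0$ has $\pi(x_1)\le1/T$.

The function $g=k(x_1,\cdot)$ is hidden, using $m=-g\mathbf 1\{x\ne x_1\}$. By (6), for large $T$,
$$\sigma_{\pi,\epsilon_1}(x_1)\ge(1-\epsilon_1-1/T)/\sqrt3\ge1/2.$$
Thus $\Delta\ge1/4$, and $\Gamma_T(\rho,\epsilon_1)\ge T/4$.

By Theorem 1, every algorithm has either $\mathcal R_{\mathcal A}(0)>\rho/2\ge cT^{3/4}$ or $\mathcal R_{\mathcal A}(\epsilon_1)\ge T/136$. Dividing by the bounds in (12) completes the proof. ∎

## D Proofs from Section 3.5

In this appendix, constants may depend on $d,l,p$. Put $\theta=(\epsilon^p/\rho^d)^{1/(2d+p)}\le1$, so that

$$\theta\,(\rho\theta^2)^{d/p}=\epsilon.\tag{13}$$

**Lower bound.** We use functions $g=h\,k(0,\cdot)$ with $0\le h\le1$. Their values at the corners $0$ and $(1,\dots,1)$ differ by $ch$. Suppose that both corners maximize $f$, and that $g$ is hidden for every $\pi$ with $\pi[\operatorname{gap}_f]\le\rho/T$. Then (7) gives $\Gamma_T(\rho,\epsilon)\ge cTh$.

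First take $f=0$. We may use $h=T^{-1/2}$ with $m=0$, or $h=\epsilon$ with $m=-g$. So $\Gamma_T\ge c(\sqrt T+\epsilon T)$ for every budget.

Next let $\epsilon>0$ and take $f=-k(z_0,\cdot)$, where $z_0$ is the center of the cube. All corners maximize $f$. Since $d/4-\|x-z_0\|_2^2=\sum_ix_i(1-x_i)$, the gap at $x$ is at least $c_1$ times its $\ell_\infty$ distance to the nearest corner.

Let $a=\rho\theta^2$, and let $U$ be the set of points within distance $a$ of a corner. Then $U$ has volume at most $(2a)^d$, and $\pi(U^c)\le\rho/(c_1aT)$. Take $h=c_2\theta$ and $m=-g\mathbf 1_U$. If $c_2$ is small, (13) gives

$$\|m\|_p\le h(2a)^{d/p}\le\epsilon,\qquad\pi[(g+m)^2]\le\frac{h^2\rho}{c_1aT}\le\frac1T .$$

Therefore $\Gamma_T(\rho,\epsilon)\ge c\Psi(\rho,\epsilon)$, and Theorem 1 applies.

**Upper bound.** Put $\Delta=\max\{\rho/T,\epsilon,\theta\}\le1$, and now let $a=\min\{1,\rho\Delta^2\}$. From $\rho\ge\sqrt T$ and (13),

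$$T\Delta^2\ge1,\qquad a\ge\Delta,\qquad\epsilon a^{-d/p}\le\Delta.\tag{14}$$

*Polynomial approximation.* Each $g\in\mathcal F$ extends to $\mathbb R^d$ with the same RKHS norm. By the reproducing property, its derivatives of order $q$ in a unit direction are bounded by $l^{-q}\sqrt{(2q-1)!!}$. Its Taylor remainder of order $q$ on the cube is thus at most $(\sqrt{2d}/l)^q/\sqrt{q!}$. Choose $q=O(\ln T)$ to make this at most $1/T$.

Let $\mathcal P$ be the space of polynomials of degree less than $q$ in each variable, and let $Q=q^d$ be its dimension. On any cube with its uniform probability measure, the Legendre expansion gives $\|P\|_\infty\le Q\|P\|_2$ for $P\in\mathcal P$. Since $\|P\|_2^2\le\|P\|_\infty\|P\|_1$, also $\|P\|_\infty\le Q^2\|P\|_1$.

*A sampling distribution for a set.* Let $A\subseteq\mathcal D$ be nonempty and compact. Choose a set $Z\subseteq A$ of at most $Q$ points that maximizes the absolute interpolation determinant of $\mathcal P|_A$. By Cramer's rule, $\max_A|P|\le\sum_{z\in Z}|P(z)|$.

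Let $\nu_A$ be the average, over $z\in Z$, of the uniform distributions on $(1-a)z+a[0,1]^d$. Each of these cubes contains $z$ and lies in $\mathcal D$. Hence $\max_A|P|\le Q^3\nu_A[|P|]$.

The density of $\nu_A$ is at most $a^{-d}$. By (14), $\nu_A[|m|]\le\Delta$ for all $m\in\mathcal M_\epsilon$. So for all $g\in\mathcal F$ and $m\in\mathcal M_\epsilon$,

$$\max_A|g|\le Q^3\Big(3\Delta+\nu_A[(g+m)^2]^{1/2}\Big).\tag{15}$$

*The design.* Fix $f\in\mathcal F$, and let $A_i=\{\operatorname{gap}_f\le2^i\Delta\}$ for $i\ge0$. Let $\pi$ give weight $\alpha_i=4^{-i}/(2T\Delta^2)$ to $\nu_{A_i}$, and the remaining weight to a maximizer of $f$. This is possible by (14). Since $f$ is $1/l$-Lipschitz,

$$\pi[\operatorname{gap}_f]\le\sum_i\alpha_i(2^i\Delta+Ca)\le\frac{Ca}{T\Delta^2}\le\frac{C\rho}T .$$

If $g$ is hidden, then $\nu_{A_i}[(g+m)^2]\le2\cdot4^i\Delta^2$. Apply (15) to the first $A_i$ that contains a given point. This gives $|g|\le10Q^3(\operatorname{gap}_f+\Delta)$ on $\mathcal D$.

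By Lemma 2, $\Gamma_T(CQ^3\rho,\epsilon)\le CQ^3T\Delta$. The budget $CQ^3\rho$ does not depend on $\epsilon$, so Theorem 2 gives the stated curve.

**Known error.** Let $\rho_\epsilon=T^{(2d+p)/(3d+p)}\epsilon^{p/(3d+p)}\le T$, which solves $\rho=T\theta$. Taking $\rho=\max\{\sqrt T,\rho_\epsilon\}$ gives the upper bound on $V_T(\epsilon)$.

The lower bound $c(\sqrt T+\epsilon T)$ holds for all algorithms, because it was proved for every budget. If $\rho_\epsilon\ge\sqrt T$, then any algorithm has either $\mathcal R_{\mathcal A}(\epsilon)\ge\mathcal R_{\mathcal A}(0)>\rho_\epsilon/2$ or $\mathcal R_{\mathcal A}(\epsilon)\ge c\Psi(\rho_\epsilon,\epsilon)\ge c\rho_\epsilon$. This proves Theorem 4. ∎

## E Proofs from Section 4

### E.1 Lower bound in Theorem 5

If $h_T(\epsilon)=4\epsilon+6/\sqrt T$, there is nothing to prove. Otherwise choose $h<h_T(\epsilon)$ with $h\ge h_T(\epsilon)/2$ and $h\ge4\epsilon+6/\sqrt T$. There is an $(\epsilon,h)$-spike family of size $n>Th^2\ge36$.

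Write $E_{ij}=(|g_i(x_j)|-\epsilon)_+$ for $i\ne j$. By (5), there is a set $G$ of at least $n/2$ indices $j$ with $\sum_{i\ne j}E_{ij}^2\le2h^2$. Let $\mathcal D'=\{x_j:j\in G\}$. Let $-m_i$ be $g_i$ clipped to $[-\epsilon,\epsilon]$.

For any $\pi$ on $\mathcal D'$,
$$\sum_{i\in G}\pi[(g_i+m_i)^2]\le3h^2.$$
Some term is therefore at most $6h^2/n\le6/T$. For this index, $g_i/3$ is hidden.

Since $|G|\ge18$, some other $j\in G$ has $E_{ij}\le h/4$, and so $|g_i(x_j)|\le h/2$. By (7), $\max_x\sigma_{\pi,\epsilon}(x)\ge h/21$. Taking $f=0$ in (3) shows that $\Gamma_T(\rho,\epsilon)\ge Th/21$ on $\mathcal D'$, for every $\rho$. Theorem 1 completes the proof. ∎

### E.2 Upper bound in Theorem 5

Let $h=2h_T(\epsilon_0)$, so that $S(\epsilon_0,h)\le Th^2$. We may assume $h<1$, since the regret is at most $2T$.

Map each action to a point of $X$ within kernel distance $1/T$. A context then becomes a set $A\subseteq X$, and playing $z\in A$ means playing an available action mapped to $z$. The mean reward is within $\epsilon+1/T$ of $f(z)$. This rounding changes the total regret by at most 2.

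Let $b_i=2^{-i}$, and let $I\le\log_2T$ be the largest $i\ge0$ with $b_i\ge h$. Set

$$\epsilon_i=\frac{\epsilon_0b_i}h\le\frac{b_i}4\quad\text{and}\quad n_i=\Big\lceil\frac{Th}{b_i}\Big\rceil\qquad(1\le i\le I),$$
$$\ell=\lceil\log_2(2N)\rceil,\qquad\beta=1+\sqrt\ell+\sqrt{2\ln(2NT^2)} .$$

A finite sequence $Z$ *controls* $x$ at level $i$ if every $g\in\mathcal F$ with $\sum_{z\in Z}(|g(z)|-\epsilon_i)_+^2\le1$ has $|g(x)|\le b_i$. Adding points to $Z$ preserves control. If $Z$ controls $x$, Lemma 1 with $M=[-\epsilon_i,\epsilon_i]^{|Z|}$ gives weights with

$$\Big\|\phi(x)-\sum_{z\in Z}w_z\phi(z)\Big\|_k+\|w\|_2+\epsilon_i\|w\|_1\le b_i.\tag{16}$$

**Algorithm 2.** Each possible context $A$ has active sets $A=A_0\supseteq A_1\supseteq\cdots$, and is initially *alive*. For $i=1,\dots,I$:

1. Start with an empty sequence $Z$, and run $\ell$ stages of $n_i$ rounds each.
2. In each round, if the context $A$ is alive and $A_{i-1}$ has points not controlled by $Z$, play one of them uniformly at random and record it. Otherwise play any point of $A_{i-1}$, by a fixed rule. Append the recorded points to $Z$ only at the end of each stage.
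3. After the last stage, set $\hat f_i(x)=\sum_{z\in Z}w_zy_z$ for each controlled $x\in X$, using (16).
4. For each alive $A$ whose set $A_{i-1}$ is entirely controlled, let $A_i$ consist of the points of $A_{i-1}$ with $\hat f_i\ge\max_{A_{i-1}}\hat f_i-2\beta b_i$. Every other alive $A$ is *stopped at level $i$*, and keeps $A_j=A_{i-1}$ for all $j\ge i$.

After level $I$, play any point of $A_I$. For the analysis, we let the procedure continue past round $T$ if necessary.

**Lemma 4.** *In any finite sequence, at most $8Th^2/b_i^2$ entries are not controlled at level $i$ by the remaining entries.*

*Proof.* Suppose that there are $u$ such entries $z_t$, and write $b=b_i$. After scaling down and changing sign, each has a function $g_t\in\mathcal F$ with $g_t(z_t)=b$ and $\sum_{t'\ne t}E_{tt'}^2\le1$. Here $E_{tt'}=(|g_t(z_{t'})|-\epsilon_i)_+$.

Keep each of these entries independently with probability $b^2/4$. Call a kept entry $t$ *good* if the sum of $E_{tt'}^2$ over the other kept entries is at most $b^2/2$. By Markov's inequality, a kept entry is good with probability at least $1/2$. So some outcome has at least $ub^2/8$ good entries.

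Their points are distinct, because a repeated point would give $E_{tt'}^2\ge9b^2/16$. Multiplying their functions by $h/b\le1$ yields an $(\epsilon_0,h)$-spike family. Hence $ub^2/8\le Th^2$. ∎

**Few contexts are stopped.** Condition on the history before a stage of level $i$. Each round of the stage records either a point or nothing. These $n_i$ outcomes, together with the outcome for a fresh context, are i.i.d. By exchangeability and Lemma 4, the fresh outcome is a point left uncontrolled after the stage with probability at most
$$\frac{8Th^2}{b_i^2(n_i+1)}\le\frac{8h}{b_i}.$$

That point is uniform among the previously uncontrolled active points of the fresh context. So, by Markov's inequality, the probability that this context is alive and more than half of those points remain uncontrolled is at most $16h/b_i$. After $\ell$ halvings none remain. Therefore

$$\Pr(\text{a fresh context is stopped at level }i)\le16\ell h/b_i.\tag{17}$$

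**Accuracy.** Let $i^*$ be the last level with $\epsilon\le\epsilon_i$, or $0$ if there is none. Then
$$b_{i^*}\le2h\max\{1,\epsilon/\epsilon_0\}.$$

The actions of level $i$ do not depend on the noise of level $i$. For $1\le i\le i^*$, (16) bounds the error of $\hat f_i(x)$ by three terms:

- The approximation and misspecification errors total at most $b_i$.
- The rounding error is at most $\|w\|_1/T\le\sqrt\ell\,b_i$, since $|Z|\le\ell T$.
- The noise term is conditionally $b_i$-sub-Gaussian.

By a union bound, with probability at least $1-1/T$, all these estimates have error at most $\beta b_i$.

On this event, induction on $i\le i^*$ gives two facts. The set $A_i$ contains a maximizer of $f$ on $A$. If $A$ is still alive after level $i$, every point of $A_i$ has regret at most $4\beta b_i$.

**Regret.** Let $j(t)$ be the smaller of $i^*$ and the number of levels completed before round $t$. The point played in round $t$ lies in $A_{j(t)}$. On the event above, its regret is at most

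$$4\beta b_{j(t)}+\sum_{i=1}^{j(t)}8\beta b_i\,\mathbf 1\{A\text{ is stopped at level }i\}.$$

The context of round $t$ is independent of the completed levels. By (17), the sum has expectation at most $128\beta\ell Ih$. In addition,

$$\sum_{t\le T}b_{j(t)}\le Tb_{i^*}+\sum_{i=1}^I\ell n_ib_{i-1}\le Tb_{i^*}+4\ell ITh .$$

The expected regret is thus at most $4+C\beta\ell(I+1)Th\max\{1,\epsilon/\epsilon_0\}$. Since $\beta\ell(I+1)\le C\Lambda^3$ and $Th\ge1$, the claim follows. ∎

### E.3 Proof of Corollary 2

Here constants depend on the kernel and on $d$. Let $a=T^{-1/(2\nu+d)}$ and $\epsilon_0=a^\nu$, so that $T\epsilon_0^2=a^{-d}$.

Each $g\in\mathcal F$ extends to a function of bounded norm in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Split its Fourier transform at frequency $1/a$, and fix an integer $q>\nu$. By the Cauchy–Schwarz inequality, the high-frequency part is bounded by $Ca^\nu$. The derivatives of order $q$ of the low-frequency part are bounded by $Ca^{\nu-q}$. So on every cube of side $a$, the function $g$ is within $C_1\epsilon_0$ of a polynomial of degree less than $q$. Let $Q$ be the dimension of this polynomial space.

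Let $h\ge4(1+C_1)\sqrt Q\,\epsilon_0$, and suppose that one cube contains $n$ points of an $(\epsilon_0,h)$-spike family. Let $P_i$ be the polynomial approximating $g_i$ there. The matrix $W=(P_i(x_j))_{i,j\le n}$ has rank at most $Q$, and its diagonal entries lie in $[h/2,2h]$. By (5),

$$\frac{n^2h^2}4\le(\operatorname{tr}W)^2\le Q\|W\|_F^2\le Q\big(6nh^2+2n^2(1+C_1)^2\epsilon_0^2\big)\le6Qnh^2+\frac{n^2h^2}8 .$$

Hence $n\le48Q$. Summing over at most $(2/a)^d$ cubes gives $S(\epsilon_0,h)\le CT\epsilon_0^2$. As $\epsilon_0\ge T^{-1/2}$, we conclude that $h_T(\epsilon_0)\le C\epsilon_0$. Part 2 of Theorem 5 now gives regret $\tilde O(T\epsilon_0+\epsilon T)$, and $T\epsilon_0=T^{(\nu+d)/(2\nu+d)}$. ∎
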